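# How long does gradient descent keep the weights of a residual network regular?

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 ResNet model · 3 Weights regularity · 4 Loss of regularity · A Miscellanea of analytic results · Bibliography

# Chapter 1. Introduction

Residual networks [11] made it practical to train models with very many layers. In a scaled network of depth $L$, each layer adds a small increment to the hidden state,
$$h_{k+1}=h_k+\tfrac1L f(h_k,w_k),$$
so the forward pass resembles an Euler scheme for an ODE controlled by the weights [8]. The quality of this analogy depends on the regularity of $k\mapsto w_k$, which we measure by the 1-variation
$$\|w\|_{1\text{-var}}=\sum_{k=0}^{L-2}|w_{k+1}-w_k| .$$
Variation norms govern the stability estimates of [2]. Moreover, the network is within $O((1+\|w\|_{1\text{-var}})/L)$ of the ODE driven by its linearly interpolated weights. Bounded weights always have variation $O(L)$, so the basic question is how long training keeps it $o(L)$.

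The experiments of [5] showed that trained weights can be either smooth or rough. Cont, Rossier and Xu [6] proved regularity over a horizon logarithmic in $L$, for nearly orthogonal data. Susanna [16], whose thesis is our starting point, removed the orthogonality assumption, allowed general losses, and bounded the 1-variation for $O(\log L)$ small steps. The thesis points to this short horizon as a limitation. For nonlinear blocks, Marion, Wu, Sander and Biau [13] obtained a bound exponential in the training time $S$, even when the weights stay bounded, and observed much slower growth numerically. Such a bound is empty beyond $S\asymp\log L$.

Bounds for all times are known when a Polyak–Łojasiewicz inequality makes the loss decay exponentially [13] [14]. Similarly, the uniform-in-time mean-field estimates of [9] assume convergence of the loss. Without such a hypothesis, the estimates we know all come from Grönwall's inequality.

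We determine the worst-case horizon, up to a power of $\log\log L$. For analytic blocks, a weight-tied or analytic initialization, and bounded iterates, Theorem 3.3.2 gives
$$\|w\|_{1\text{-var}}\le \exp\big(CS^{7/8}\log S\big),\qquad \frac{\|w\|_{1\text{-var}}}{L}\le C\,\frac{S^3\log^4S}{\log^4L}.$$
The constant is independent of the depth and of the number of data points. No convexity, overparameterization, data separation or decay of the loss is assumed. In particular, regularity survives whenever
$$S=o\big((\log L/\log\log L)^{4/3}\big).$$
The exponent $4/3$ is optimal. Theorem 4.0.1 exhibits a tanh network of width two, started from zero weights, whose variation reaches order $L$ at time $O((\log L)^{4/3})$.

The exponent has a simple explanation. A layer that moves by less than $\lambda$ during a time $1/\lambda$ sees an almost constant symmetric Hessian. Such dynamics can stretch the curve of weights exponentially, but can hardly fold it. Moving further dissipates an energy of order $\lambda^3$, and the average energy of a layer is bounded by the initial loss. Hence $n$ foldings require $n\lambda^3\lesssim1$ and $n/\lambda\lesssim S$, that is, $n\lesssim S^{3/4}$. About $\log L$ foldings are needed to separate most adjacent layers.

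Controlling the length of an iterated curve by subdivision and polynomial approximation is an idea of Yomdin [17] [18]. The use of Bézout's theorem to bound the area of holomorphic orbits goes back to Gromov [10]. We add an estimate whose cost is polynomial over long time windows, and a way to apply it to $L$ coupled discrete layers uniformly in $L$. Chapter 2 fixes the model, chapter 3 proves the upper bounds, and chapter 4 proves optimality.

# Chapter 2. ResNet model

For inputs $x_1,\dots,x_N\in\mathbb R^d$ and weights $w_0,\dots,w_{L-1}\in\mathbb R^m$, let
$$h^i_{k+1}=h^i_k+\tfrac1Lf(h^i_k,w_k),\quad h_0^i=x_i,\qquad J(\theta)=\frac1N\sum_{i=1}^N\ell_i(h^i_L,u).\tag{2.1}$$
Here $\theta=(w,u)$, the labels are absorbed in the losses $\ell_i$, and $u$ collects the trainable parameters of the read-out. The vector $u$ may have any dimension, or be absent.

## 2.1 Gradient descent

We use gradient descent for the norm $\|\theta\|^2=\frac1L\sum_k|w_k|^2+|u|^2$:
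$$w_k(t+1)=w_k(t)-\eta L\nabla_{w_k}J(\theta(t)),\qquad u(t+1)=u(t)-\eta\nabla_uJ(\theta(t)).\tag{2.2}$$
The *training time* after $T$ steps is $\eta T$. Back-propagation reads
$$p^i_L=\nabla_h\ell_i(h_L^i,u),\qquad p^i_k=p^i_{k+1}+\tfrac1L\partial_hf(h^i_k,w_k)^\top p^i_{k+1}.\tag{2.3}$$
Each layer therefore descends its own time-dependent potential:
$$w_k(t+1)=w_k(t)-\eta\nabla H_{k,t}(w_k(t)),\qquad H_{k,t}(w)=\frac1N\sum_{i}p^i_{k+1}(t)^\top f(h^i_k(t),w).\tag{2.4}$$

**Remark 2.1.1.** The model of [6] [16] is $h_{k+1}=h_k+L^{-\alpha}\sigma(W_kh_k)$, with weights of order $L^{-\beta}$ and $\alpha+\beta=1$. It is (2.1) with $w_k=L^\beta W_k$ and $f(h,w)=L^\beta\sigma(L^{-\beta}wh)$. The update (2.2) corresponds to the learning rate $\eta L^{\alpha-\beta}$ for $W$, the scaling that trains best in the experiments of [16].

**Remark 2.1.2.** Weight decay $\frac{\mu}{2L}\sum_k|w_k|^2$ is included in (2.1). It suffices to append a hidden coordinate with block $\frac\mu2|w|^2$ and add its final value to the loss.

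# Chapter 3. Weights regularity

## 3.1 Assumptions

**Assumption 3.1.1.** There are $M\ge1$, $r\in(0,1]$, closed balls $\mathcal H\subset\mathbb R^d$ and $\mathcal W\subset\mathbb R^m$ of radius at most $M$, and a convex set $\mathcal U$, such that:

(i) For weights in $\mathcal W$, all hidden states lie in $\mathcal H$. The block $f$ has a holomorphic extension, bounded by $M$, to the complex $r$-neighbourhood of $\mathcal H\times\mathcal W$.

(ii) On $\mathcal H\times\mathcal U$ we have $0\le\ell_i\le M$ and $|\nabla\ell_i|\le M$, and $\nabla \ell_i$ is $M$-Lipschitz.

(iii) $w_k(0)=\gamma(k/L)$, where $\gamma$ is holomorphic and bounded by $M$ on the complex $r$-neighbourhood of $[0,1]$.

(iv) $\theta(t)\in\mathcal W^L\times\mathcal U$ for $0\le t\le T$.

Condition (i) covers blocks built from tanh, GELU or softplus. Condition (iii) covers weight-tied initializations. Corollary 3.3.4 gives a case where (iv) is automatic.

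In this chapter, constants depend only on $d,m,M,r$, and $C$ may change from line to line. Subject to Assumption 3.1.1, the block, data and losses may depend on $L$. We take $L\ge2$ and fix $S\ge2$ with $\eta T\le S$.

## 3.2 General inference and gradient bounds

Define
$$g_t=\|\theta(t+1)-\theta(t)\|,\qquad a_k(t)=|w_k(t+1)-w_k(t)|+g_t,\qquad E_k=\frac1\eta\sum_{t<T}a_k(t)^2 .$$
We call $E_k$ the energy of layer $k$.

**Lemma 3.2.1.** *Under Assumption 3.1.1, $|p_k^i|\le C$ and $|h^i_{k+1}-h^i_k|+|p^i_{k+1}-p^i_k|\le C/L$. On the complex $r/2$-neighbourhood of $\mathcal W$,*
$$\|H_{k,t}\|_{C^3}\le C,\qquad \|H_{k,t+1}-H_{k,t}\|_{C^2}\le Cg_t,\qquad \|H_{k,t}-H_{l,t}\|_{C^2}\le C\frac{|k-l|}L.\tag{3.1}$$

*Proof.* Cauchy's estimates bound the derivatives of $f$, so the first claims follow from (2.1) and (2.3). Take two parameters $\theta,\tilde\theta\in\mathcal W^L\times\mathcal U$. Grönwall's inequality along the depth gives
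$$|h^i_k-\tilde h^i_k|\le \frac CL\sum_l|w_l-\tilde w_l|\le C\|\theta-\tilde\theta\|,$$
and then $|p_k^i-\tilde p_k^i|\le C\|\theta-\tilde\theta\|$. Substitution in (2.4) gives (3.1). □

**Lemma 3.2.2.** *There is $\eta_0>0$ such that, under Assumption 3.1.1 and for $\eta\le\eta_0$, the loss is non-increasing and*
$$a_k(t)\le C\eta,\qquad \frac1L\sum_kE_k\le 8M,\qquad \max_kE_k\le C\sqrt S.\tag{3.2}$$

*Proof.* By the previous proof, the gradient of $J$ for the norm $\|\cdot\|$ is bounded by $C$ and is $C$-Lipschitz on $\mathcal W^L\times\mathcal U$. Together with (2.4), this gives the first bound. For small $\eta$, Taylor's formula gives $J(\theta(t+1))\le J(\theta(t))-g_t^2/(2\eta)$. Hence $\sum_tg_t^2\le2M\eta$, which implies the second bound.

Taylor's formula for (2.4), combined with (3.1), gives
$$\frac{|w_k(t+1)-w_k(t)|^2}{2\eta}\le H_{k,t}(w_k(t))-H_{k,t+1}(w_k(t+1))+Cg_t .$$
Sum over $t$ and use $\sum_tg_t\le\sqrt{2M\eta T}$ to obtain the third bound. □

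## 3.3 Main regularity result

We first recall the closest earlier estimate, for comparison.

**Proposition 3.3.1** (from Proposition 3 of [13]). *Consider the network of [13], with two-layer smooth blocks and a weight-tied random initialization, trained by clipped gradient flow up to time $S$. With high probability, $|w_{k+1}-w_k|\le bSe^{aS}/L$, where $a,b$ depend on the data domain, the activation and a bound on the weights.*

We use the following notion of regularity. An *interval* $I$ is a set of $|I|$ consecutive layers. For a sequence $a$ on $I$, write $\Delta a_k=a_{k+1}-a_k$ and
$$[a]_I=\sum_{j=1}^{|I|-1}\frac{(5|I|)^j}{j!}\max_{k,k+j\in I}|\Delta^ja_k|,\qquad \|a\|_I=\max_{k\in I}|a_k|+[a]_I .$$
We call $I$ *regular at step $t$* if $[w(t)]_I\le1$. Singletons are regular. On a regular interval, the weights have variation at most one and are samples of a bounded holomorphic function. The properties of this norm are collected in Lemma I.1 of the appendix.

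**Theorem 3.3.2.** *There are $\eta_0,C>0$ such that the following holds under Assumption 3.1.1, for every $\eta\le\eta_0$.*

*(a) For each $\varepsilon\in(0,1]$, all but at most $\varepsilon L$ layers are covered by at most*
$$\exp\big(C\varepsilon^{-1/4}S^{3/4}\log S\big)$$
*disjoint intervals that are regular at step $T$.*

*(b) $\|w(T)\|_{1\text{-var}}\le\exp(CS^{7/8}\log S)$.*

*(c) $\|w(T)\|_{1\text{-var}}\le CL\,S^3\log^4S/\log^4L$.*

We record two consequences before giving the proof.

**Corollary 3.3.3.** *Under the hypotheses of Theorem 3.3.2, let $L\to\infty$ with $d,m,M,r$ fixed and $S=o((\log L/\log\log L)^{4/3})$. Then:*

1. *All but $o(L)$ layers lie in $L^{o(1)}$ regular intervals.*
2. *$\|w(T)\|_{1\text{-var}}=o(L)$.*
3. *The hidden states are uniformly $o(1)$-close to the solutions of $\dot h=f(h,\mathfrak w_s)$, $h(0)=x_i$. Here $\mathfrak w$ linearly interpolates $\mathfrak w_{k/L}=w_k(T)$ and is constant on the last cell.*

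*Proof.* For the first claim, let $\varepsilon\to0$ slowly in (a). The second follows from (c). The local error between the network and the ODE on cell $k$ is at most $C(|\Delta w_k|+1/L)/L$. Grönwall's inequality gives a total error of at most $C(1+\|w(T)\|_{1\text{-var}})/L$. For large $L$, this also keeps the ODE solution within $r/2$ of $\mathcal H$. □

**Corollary 3.3.4.** *Take the model of Remark 2.1.1 with $\sigma=\tanh$, any $\alpha\in[0,1]$, and $W_k(0)=L^{-\beta}w_*$. Use the squared or cross-entropy loss, with inputs and labels in the unit ball and weight decay $\mu>0$. Then the conclusions of Theorem 3.3.2 hold for every $T$, with $\eta_0,C$ depending only on $d,\mu,|w_*|$.*

*Proof.* If $J(\theta(t))\le J(\theta(0))$, then $\frac1L\sum_k|w_k(t)|^2\le2J(\theta(0))/\mu$. Since $|\tanh z|\le|z|$ and $|\tanh'|\le1$ on $\mathbb R$, the recursions (2.1) and (2.3) amplify norms by at most $\exp(\frac1L\sum_k|w_k|)$. The data term thus contributes at most a constant $C_\mu$ to $|L\nabla_{w_k}J|$. For $\eta\mu\le1$,
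$$|w_k(t+1)|\le(1-\eta\mu)|w_k(t)|+\eta C_\mu .$$
Let $\mathcal W$ be the centred ball of radius $\max(|w_*|,C_\mu/\mu)$. Conditions (i)–(iii) hold uniformly in $L$, after adding a constant to the losses. The last display and Lemma 3.2.2 show by induction that the weights stay in $\mathcal W$ and the loss does not increase. □

**Remark 3.3.5.** The theorem cannot be proved by bounding the largest increment, as is done in [6] [13] [16]. Take $d=m=1$, $f(h,w)=\cos w$, $x_1=0$ and $\ell_1=h+1$, so that each layer follows $w\mapsto w+\eta\sin w$. From $w_k(0)=k/L$, the increment $w_1-w_0$ reaches order one in time $O(\log L)$, while the variation stays below $\pi$. From $w_k(0)=(-1)^k/L$, the variation reaches order $L$ in time $O(\log L)$. Hence (iii) cannot be weakened to a Lipschitz condition.

## 3.4 Curves under almost linear dynamics

The next lemma is the central estimate. The dynamics may expand distances by a factor $\Lambda$, but the number of pieces needed is only polynomial in $\log\Lambda$. We write $D(x,\varrho)$ for an open disc in $\mathbb C$.

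**Lemma 3.4.1.** *Let $A$ be a real symmetric $m\times m$ matrix, $n\ge1$, and $\Lambda\ge3\max(1,\|A\|)^n$. For $0\le s<n$, let $G_s=A+R_s$, where $R_s$ is holomorphic near the closed ball $\mathbb B\subset\mathbb C^m$ of radius $30$, and*
$$R_s(0)=0,\qquad\|DR_s\|\le\frac1{2n}\quad\text{on }\mathbb B.$$
*Let $\Phi_0:D(0,4)\to\mathbb C^m$ be holomorphic with $|\Phi_0|\le2$, and put $\Phi_{s+1}=G_s\circ\Phi_s$ wherever this is defined. Set*
$$\mathcal X=\{x\in[0,1]:|\Phi_s(x)|\le3\text{ for all }s\le n\}.$$
*Then there are at most $C(\log\Lambda)^{m+3}$ discs $D(x_j,\varrho_j)$, with $x_j\in\mathcal X$, such that:*

1. *The discs $D(x_j,\varrho_j/100)$ cover $\mathcal X$.*
2. *On $D(x_j,\varrho_j)$, every $\Phi_s$ is defined and satisfies $|\Phi_s-\Phi_s(x_j)|\le1$.*

*Proof.* **A boundary value problem.** We parametrize orbits by mixed boundary data, as in Shilnikov's method [15]. Let $P^-$ and $P^+$ be the orthogonal spectral projections of $A$ for the eigenvalues of modulus at most one and greater than one, respectively. A sequence $y_0,\dots,y_n$ in $\mathbb B$ satisfies $y_{s+1}=G_s(y_s)$, $P^-y_0=a$ and $P^+y_n=b$ if and only if
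$$y_s=A^sa+A^{s-n}b+\sum_{j<s}A^{s-1-j}P^-R_j(y_j)-\sum_{s\le j<n}A^{s-1-j}P^+R_j(y_j).$$
Negative powers are taken on the range of $P^+$. Since $A$ is symmetric, every power here has norm at most one on the subspace where it acts. No spectral gap is needed.

For $|a|<3$ and $|b|<10$, the right-hand side is therefore a $\frac12$-contraction of $\mathbb B^{n+1}$ in the maximum norm. Its fixed point $(X_s(a,b))_s$ is holomorphic in $(a,b)$, and
$$\max_s|X_s(a,b)-X_s(\tilde a,\tilde b)|\le2(|a-\tilde a|+|b-\tilde b|).\tag{3.3}$$

**Bound on the area.** Let
$$\Omega=\{x\in D(0,2):|\Phi_s(x)|<5\text{ for all }s\le n\},\qquad b(x)=P^+\Phi_n(x).$$
On $\Omega$ we have $|\Phi_0'|\le1$, $|\Phi_s'|\le\Lambda$ and $\Phi_s(x)=X_s(P^-\Phi_0(x),b(x))$. We claim that
$$\int_\Omega|b'|^2\le C(\log\Lambda)^{m+1},\tag{3.4}$$
where the integral is with respect to area. We may assume $P^+\ne0$.

The function
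$$F(x,b)=P^+X_0(P^-\Phi_0(x),b)-P^+\Phi_0(x)$$
is holomorphic and bounded by $32$ on $\{|x|<4,\ |b|<10\}$. It vanishes at $(x,b(x))$ for $x\in\Omega$. Differentiating in $b$ the identities
$$P^-X_0(a,b)=a,\qquad P^+G_{n-1}\circ\dots\circ G_0(X_0(a,b))=b,$$
we obtain $|v|\le\Lambda|\partial_bF\,v|$.

Choose orthonormal coordinates $b_j$ on the range of $P^+$. Fix $j$ and $c\in D(0,5)$, and put $\mathcal F(x,b)=(F(x,b),b_j-c)$. Suppose that $x\in\Omega$, $b_j(x)=c$ and $|b_j'(x)|\ge1$. Then $(x,b(x))$ is a zero of $\mathcal F$, and at this zero
$$D\mathcal F(\xi,v)=\big(\partial_bF\,(v-b'(x)\xi),\ v_j\big).$$
If this vector has norm at most one, then successively $|v-b'\xi|\le\Lambda$, $|\xi|\le1+\Lambda$ and $|v|\le C\Lambda^2$. Thus $\|D\mathcal F^{-1}\|\le C\Lambda^2$.

By Lemma II.1, there are at most $C(\log\Lambda)^{m+1}$ such points $x$. By the area formula, the integral of their number over $c$ equals $\int_{\Omega\cap\{|b_j'|\ge1\}}|b_j'|^2$. The rest of $\Omega$ contributes at most $4\pi$. Summing over $j$ proves (3.4).

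**Construction of the discs.** For $x\in\mathcal X$, let $\varrho(x)$ be the largest $\varrho\le1/8$ such that all $\Phi_s$ are defined and satisfy $|\Phi_s-\Phi_s(x)|<1$ on $D(x,\varrho)$. The closure of this disc lies in $\Omega$.

Suppose $\varrho(x)<1/8$. Then $|\Phi_s(x')-\Phi_s(x)|=1$ for some $s$ and some boundary point $x'$. It follows that $\varrho(x)\ge1/\Lambda$ and, by (3.3), that $|b(x')-b(x)|\ge3/8$. Move $x'$ towards $x$ by $1/(8\Lambda)$. The resulting point $x+\varrho(x)\zeta$ satisfies
$$|b(x+\varrho(x)\zeta)-b(x)|\ge\tfrac14,\qquad1-|\zeta|^2\ge1/\Lambda .$$
Expand $b(x+\varrho(x)z)=\sum_l\beta_lz^l$. By Cauchy–Schwarz,
$$\frac1{16}\le\Big(\sum_{l\ge1}l|\beta_l|^2\Big)\Big(\sum_{l\ge1}\frac{|\zeta|^{2l}}l\Big)\le\frac{\log\Lambda}\pi\int_{D(x,\varrho(x))}|b'|^2.\tag{3.5}$$

For each dyadic $\varrho\le1/8$, choose a maximal $\varrho/100$-separated subset of $\{x\in\mathcal X:\varrho\le\varrho(x)<2\varrho\}$, and keep the corresponding discs $D(x,\varrho(x))$. These discs have the two required properties.

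For $\varrho=1/8$ there are at most $101$ discs. At each smaller scale, a point lies in at most $401$ discs, so (3.4) and (3.5) bound their number by $C(\log\Lambda)^{m+2}$. At most $C\log\Lambda$ scales occur. □

## 3.5 Propagation of regular intervals

Let $\kappa>0$ be a small constant, fixed in the next proof. A window of steps $[t,t+n]\subset[0,T]$, with $n\ge1$, has *duration* $\tau=\eta n$. It is *quiet for layer $k$* if
$$\sum_{s=t}^{t+n-1}a_k(s)\le\frac{\kappa}{1+\tau}.$$

**Lemma 3.5.1.** *Write $\pi^i_k=p^i_{k+1}$. There is $c_1>0$ such that $|I|\le c_1L$ and $[w(t)]_I\le c_1$ imply*
$$[h^i(t)]_I+[\pi^i(t)]_I\le C|I|/L .$$

*Proof.* Omit $i$ and $t$, and let $k_0=\min I$. On $I$, the sequence $h$ is the fixed point of
$$y\mapsto\Big(h_{k_0}+\frac1L\sum_{k_0\le l<k}f(y_l,w_l)\Big)_{k\in I}.$$
By Lemma I.1 (ii) and (iii), this map sends the ball $\|y-h_{k_0}\|_I\le c_0$ into the concentric ball of radius $C|I|/L\le c_0$. Starting from the constant sequence, it reaches $h$ after $|I|$ iterations. This bounds $[h]_I$.

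Next, $\Delta\pi_k=-\frac1L(\partial_hf(h,w)^\top\pi)_{k+1}$. The same lemma gives $[\pi]_I\le C\frac{|I|}L(1+[\pi]_I)$, and the last term can be absorbed. □

**Proposition 3.5.2.** *There are $\kappa,C_0,C>0$ with the following property. Let $[t,t+n]$ have duration $\tau$, and let $I$ be regular at step $t$. Suppose that $I$ is a singleton or $|I|\le e^{-C_0(1+\tau)}L$. Then the layers of $I$ for which the window is quiet are covered by at most $C(1+\tau)^{m+4}$ subintervals of $I$ that are regular at step $t+n$.*

*Proof.* Singletons need no argument. Put $\rho=\kappa/(1+\tau)$. By Lemma I.1 (i), we can split $I$ into at most $3/\rho$ pieces and assume that $[w(t)]_I\le\rho$. We may also assume that the window is quiet for some $l\in I$.

**Freezing the potential.** For $0\le s<n$, define
$$G_s(y)=y-\frac\eta\rho\Big(\nabla H_{l,t+s}\big(w_l(t+s)+\rho y\big)-\nabla H_{l,t+s}\big(w_l(t+s)\big)\Big),$$
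and let $A=\mathrm{Id}-\eta\nabla^2H_{l,t}(w_l(t))$. For small $\kappa$ these maps are defined near $\mathbb B$. Quietness and (3.1) give
$$\|DG_s-A\|\le C\eta\rho\le C\kappa/n\le1/(2n).$$

Let $k_0=\min I$, and let $P$ be the polynomial of Lemma I.1 (v) for $w(t)$. Lemma 3.4.1 applies with
$$\Phi_0(x)=\frac{P(k_0+|I|x)-w_l(t)}\rho,\qquad\Lambda=3e^{C\tau}.$$
Put $x(k)=(k-k_0)/|I|$ and $\hat w_k(s)=w_l(t+s)+\rho\,\Phi_s(x(k))$. This sequence starts at $w_k(t)$ and follows (2.4) with $H_{l,t+s}$ in place of $H_{k,t+s}$.

Suppose the window is quiet for $k\in I$. Since $|w_k(t)-w_l(t)|\le\rho/5$, we have $|w_k(t+s)-w_l(t+s)|\le11\rho/5$ throughout the window. By (3.1) and induction on $s$,
$$|w_k(t+s)-\hat w_k(s)|\le e^{C\tau}|I|/L\le\rho/2,$$
provided $C_0$ is large. Hence $x(k)\in\mathcal X$.

These layers are therefore covered by at most $C(1+\tau)^{m+3}$ intervals
$$I'=\{k\in I:|x(k)-x_j|<\varrho_j/100\}.$$
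If $|I'|\ge2$, then $|I'|\le\varrho_j|I|/25$. Lemma I.1 (iv) then gives, for all $s\le n$,
$$[\hat w(s)]_{I'}\le\rho,\qquad\|\hat w(s)-w_l(t+s)\|_{I'}\le5\rho.$$

**Restoring the coupling between layers.** Let $e_s=\|w(t+s)-\hat w(s)\|_{I'}$, so that $e_0=0$. If $e_s\le\rho$, then $[w(t+s)]_{I'}\le2\rho\le c_1$. Lemmas 3.2.1 and 3.5.1 give, at step $t+s$,
$$\|h^i-h^i_l\|_{I'}+\|\pi^i-\pi^i_l\|_{I'}\le C|I|/L .$$
Apply Lemma I.1 (ii) to $(h,\pi,w)\mapsto\partial_wf(h,w)^\top\pi$, with base point $(h_l^i,\pi_l^i,w_l)$ at step $t+s$. This is allowed for small $\kappa$ and large $C_0$. Averaging over $i$ yields
$$e_{s+1}\le(1+C\eta)e_s+C\eta|I|/L .$$
By induction, $e_s\le e^{C\tau}|I|/L\le\rho$ for all $s\le n$. Thus $[w(t+n)]_{I'}\le2\rho\le1$. □

*Proof of Theorem 3.3.2.* **Bound on the number of windows.** Use as grid times $T$ and the multiples of $\lfloor\eta_0/\eta\rfloor$ in $[0,T]$. There are at most $CS$ of them. By (3.2), we can fix $\eta_0\le1/2$ so small that a window between consecutive grid times is quiet for every layer.

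For each layer $k$, divide $[0,T]$ greedily. From the current grid time, go to the furthest grid time for which the window is quiet and has duration at most $\sqrt S$. Extending any window except the last by one grid step violates one of these two conditions.

If the extension violates the duration condition, the window has duration at least $\sqrt S/2$. This happens at most $2\sqrt S$ times.

Let $\tau_1,\dots,\tau_\nu$ be the durations of the other non-final windows. The extension of the $j$-th has duration at most $1+\tau_j$, and the sum of $a_k$ over it exceeds $\kappa/(2+\tau_j)$. By Cauchy–Schwarz, it contributes at least $\kappa^2(2+\tau_j)^{-3}$ to $E_k$. Each step lies in at most two extensions, and $\sum_j(2+\tau_j)\le CS$. Hölder's inequality gives
$$\nu\le\Big(\sum_j(2+\tau_j)^{-3}\Big)^{1/4}\Big(\sum_j(2+\tau_j)\Big)^{3/4}\le CE_k^{1/4}S^{3/4}.$$
Hence, for $E\ge1$, each layer with $E_k\le E$ needs at most $\nu_E=\lceil CE^{1/4}S^{3/4}\rceil$ windows in total.

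**Bound on the number of intervals.** Enlarge $C_0$ if necessary. Split the layers into at most $3e^{C_0(1+\sqrt S)}$ intervals, each a singleton or of size at most $e^{-C_0(1+\sqrt S)}L$. By Assumption 3.1.1 (iii), Cauchy's estimate for $\gamma'$, and Lemma I.1 (iv), they are regular at step $0$.

These intervals are the roots of a forest whose nodes are pairs $(I,t)$, with $t$ a grid time and $I$ regular at step $t$. To define the children of $(I,t)$, apply Proposition 3.5.2 to every grid window that starts at $t$ and has duration at most $\sqrt S$. Each node has at most $S^C$ children.

By following its own windows, a layer with $E_k\le E$ reaches a node $(I,T)$ containing it within $\nu_E$ generations. All these layers are therefore covered by at most
$$\exp\big(CE^{1/4}S^{3/4}\log S\big)\tag{3.6}$$
intervals regular at step $T$. Subintervals of regular intervals are regular, so we can make the cover disjoint without increasing its size.

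**Conclusion.** Take $E=8M/\varepsilon$ in (3.6). Markov's inequality and (3.2) give (a).

If $\mathcal N$ disjoint regular intervals cover all but $\varepsilon L$ layers, then
$$\|w(T)\|_{1\text{-var}}\le(1+2M)\mathcal N+2M\varepsilon L.\tag{3.7}$$
By (3.2), the choice $E=C\sqrt S$ covers every layer. This gives (b).

For (c), choose $\varepsilon$ so that the bound in (a) equals $\sqrt L$. This means $\varepsilon=CS^3\log^4S/\log^4L$. If $\varepsilon\le1$, apply (3.7). Otherwise use $\|w(T)\|_{1\text{-var}}\le2ML$. □

# Chapter 4. Loss of regularity

We now show that the horizon is attained by the network of [16] with $\alpha=1$, $\sigma=\tanh$ and $d=2$:
$$h_{k+1}=h_k+\tfrac1L\tanh(W_kh_k),\qquad W_k\in\mathbb R^{2\times2}.$$

**Theorem 4.0.1.** *There are eight inputs in the unit disc and constants $M,r,C,c_*>0$ with the following property. For every large $L$ and every $\eta\in(0,1]$, there are losses $\ell_i(y,u)$, affine in $y$ and with $u\in\mathbb R$, and a step $T$, such that gradient descent from $W=0$, $u=0$ satisfies Assumption 3.1.1 and*
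$$\eta T\le C(\log L)^{4/3},\qquad\|W(T)\|_{1\text{-var}}\ge c_*L .$$

The parameter $u$ acts as a clock that drives a small stirring force. The weights are folded about $\log L$ times at amplitude of order $(\log L)^{-1/3}$, and are then amplified. The cubic scaling is familiar from lower bounds in nonconvex optimization [4].

## 4.1 Stirring with a cubic potential

Let $Q(z)=z_1^2z_2$ on $\mathbb R^2$. A *control* consists of a duration $\tau>0$ and a function $\phi\in C_c^\infty((0,\tau);\mathbb R^2)$. Let $\Theta_\phi$ be the time-$\tau$ map of
$$\dot z=\nabla Q(z)+\phi(s).\tag{4.1}$$
A smooth map is *attainable* if, on each compact subset of its domain, it is a $C^1$ limit of maps $\Theta_\phi$. The next proof uses the saturation technique of geometric control [12]; see [7] for a related generation of polynomial vector fields.

**Lemma 4.1.1.** *Rotations, positive dilations, and all smooth shears $z\mapsto(z_1,z_2+\psi(z_1))$ are attainable, as are their compositions.*

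*Proof.* Attainable maps are closed under composition and under locally $C^1$ limits. Short strong pulses show that translations are attainable.

Let $\mathfrak c$ be the set of polynomial vector fields whose flow maps are attainable for all positive times. It contains $\nabla Q$ and all constant fields, and it is closed under limits of bounded degree. The standard product formulas for the flow of a sum and of a bracket converge locally in $C^1$. Hence $\mathfrak c$ is a convex cone and $\mathfrak g=\mathfrak c\cap(-\mathfrak c)$ is a Lie algebra.

Conjugating by translations, we find that $\mathfrak c$ contains
$$\epsilon\big(\nabla Q(z+a/\epsilon)-\nabla Q(a/\epsilon)\big)\ \longrightarrow\ \nabla^2Q(a)z=2\begin{pmatrix}a_2&a_1\\a_1&0\end{pmatrix}z\qquad(\epsilon\downarrow0)$$
for every $a\in\mathbb R^2$. These matrices generate $\mathfrak{gl}_2$, so $\mathfrak g$ contains all linear fields.

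Conjugation by the rotation $-\mathrm{Id}$ changes the sign of $\nabla Q$. Thus $\nabla Q\in\mathfrak g$, and so $[z_1\partial_1,\nabla Q]=2z_1^2\partial_2\in\mathfrak g$.

Let $\mathcal V_j$ be the space of binary forms of degree $j$ whose Hamiltonian fields lie in $\mathfrak g$. It is $\mathfrak{sl}_2$-invariant, so by irreducibility it is either zero or the full space of forms. We have just shown that $z_1^3\in\mathcal V_3$. The Poisson bracket $\{z_1^j,z_2^3\}=3jz_1^{j-1}z_2^2$ is nonzero and has degree $j+1$. By induction, $\mathcal V_j$ is full for every $j\ge3$. All polynomial shears are therefore attainable, and smooth shears follow by approximation. □

We next use random sine shears and a negative moment of the distance between two points. Both devices come from the theory of random flows and mixing [1] [3].

For $\omega=(\varphi,\vartheta)$ uniform on $[0,2\pi]^2$, define $\Psi_\omega$ by rotating through $\varphi$, applying $z\mapsto(z_1,z_2+\sin(Kz_1+\vartheta))$, and dividing by $4$. Then
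$$|\Psi_\omega z|\le\tfrac12\ \text{ for }|z|\le1,\qquad|\Psi_\omega z-\Psi_\omega z'|\ge\frac{|z-z'|}{4(1+K)}.\tag{4.2}$$

**Lemma 4.1.2.** *There are $K,C_2>0$ such that, for all $z\ne z'$,*
$$\mathbb E|\Psi_\omega z-\Psi_\omega z'|^{-1/3}\le\tfrac14|z-z'|^{-1/3}+\tfrac12C_2 .$$

*Proof.* Let $D=|z-z'|$. After the rotation, the first coordinates differ by $D\cos\varphi'$, with $\varphi'$ uniform. If $D>1/K$, the first coordinate alone bounds the expectation by $CK^{1/3}$, with $C$ absolute.

If $D\le1/K$, the second coordinates of the images differ by
$$\tfrac14\big(b+2\sin(\tfrac12KD\cos\varphi')\cos\vartheta'\big).$$
Conditionally on the rotation, $b$ is fixed and $\vartheta'$ is uniform. We have $\mathbb P(|b'+\cos\vartheta'|\le s)\le C\sqrt s$ uniformly in $b'\in\mathbb R$, so $\sup_{b'}\mathbb E|b'+\cos\vartheta'|^{-1/3}<\infty$. The expectation is thus at most
$$C\,\mathbb E|KD\cos\varphi'|^{-1/3}\le C(KD)^{-1/3}.$$
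Choose $K$ large, and then $C_2$. □

Fix this $K$ and put $\epsilon=1/(24(1+K))$. By Lemma 4.1.1 and compactness, there is a measurable assignment $\omega\mapsto\phi_\omega$, taking *finitely many* values, such that
$$|\Theta_{\phi_\omega}-\Psi_\omega|\le\epsilon,\qquad\|D\Theta_{\phi_\omega}-D\Psi_\omega\|\le\epsilon\qquad\text{on the closed unit disc.}\tag{4.3}$$

## 4.2 Dataset and loss

In the rest of this chapter, $|W|$ is the larger of the Euclidean norms of the two rows of $W$. Maps of $\mathbb R^2$ act on matrices row by row. We write $\mathbf 1=(1,1)^\top$.

Take four pairwise non-parallel unit vectors $e_j$, and use the $N=8$ inputs $e_j$ and $e_j/2$. There are $q_i\in\mathbb R$ and $\xi_i\in\mathbb R^2$ with
$$\sum_iq_ix_i=0,\qquad\frac1{3N}\sum_iq_i(z\cdot x_i)^3=Q(z),\qquad\frac1N\sum_ix_i\xi_i^\top=\mathrm{Id}.\tag{4.4}$$
Indeed, the cubes $(z\cdot e_j)^3$ span the binary cubics. Giving weight $q$ to $e_j$ and $-2q$ to $e_j/2$ cancels the linear term but not the cubic one. The last identity can be met because the inputs span $\mathbb R^2$. Define
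$$\ell_i(y,u)=\big(q_i-c(u)\cdot\xi_i\big)\,\mathbf 1^\top(y-x_i)+V(u),$$
where $c:\mathbb R\to\mathbb R^2$ and $V:\mathbb R\to\mathbb R$ are chosen below.

**Lemma 4.2.1.** *If $\varpi=\max_k|W_k|$ is small enough, then*
$$-L\nabla_{W_k}J=\nabla Q(W_k)+\mathbf 1c^\top+R_k,\qquad|R_k|\le C(\varpi^3+|c|\varpi),$$
*and*
$$\Big|R_{k+1}-R_k-\tfrac1L\big(\mathbf 1c^\top W_k^\top-W_{k+1}^\top\mathbf 1c^\top\big)\Big|\le C(\varpi^2+|c|\varpi)\Big(|\Delta W_k|+\frac\varpi L\Big).\tag{4.5}$$
*The constants depend only on $(x_i,q_i,\xi_i)_i$.*

*Proof.* Write $J=J_0-J_1+V$, where $J_0$ contains the $q_i$ and $J_1$ contains $c$. With $\Pi=(\mathrm{Id}+W_{L-1}/L)\cdots(\mathrm{Id}+W_0/L)$,
$$h^i_L=\Pi x_i-\frac1{3L}\sum_k(W_kx_i)^{3}+\text{terms of degree at least four in }W,$$
where cubes are componentwise. By (4.4), the Taylor polynomial of degree three of $J_0$ is $-1/L$ times the sum of $Q$ over all rows of all $W_k$. The Taylor polynomial of degree one of $L\nabla_{W_k}J_1$ is
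$$\mathbf 1c^\top+\frac1L\sum_{l<k}\mathbf 1c^\top W_l^\top+\frac1L\sum_{l>k}W_l^\top\mathbf 1c^\top .$$
These give the explicit terms in the statement.

For complex weights of size at most a small constant $r_0$, the recursions (2.1)–(2.4) show that $L\nabla_{W_k}J_0$ is holomorphic and bounded by $C$. They also show that its increment in $k$ is at most $C(|\Delta W_k|+1/L)$. The same holds for $J_1$, with an extra factor $|c|$.

Replace $W$ by $\zeta W$, with $|\zeta|\le r_0/\varpi$. The increment bound becomes $C(|\Delta W_k|/\varpi+1/L)$. By Cauchy's estimate, the Taylor remainders at $\zeta=1$ obey these bounds with an extra factor $C\varpi^3$ for $J_0$ and $C\varpi^2$ for $J_1$. Both estimates follow. □

Let $B$ be large and $\lambda_*$ small, and put
$$n=\lceil\log_2L\rceil,\qquad\lambda_j=\lambda_*\max(n^{-1/3},2^{j-n})\quad(0\le j\le n).$$
For large $L$,
$$\lambda_0=\lambda_1,\quad\lambda_j\le\lambda_{j+1}\le2\lambda_j,\quad\lambda_n=\lambda_*,\quad\sum_j\lambda_j^3\le4\lambda_*^3,\quad\sum_{j<n}\frac1{\lambda_j}\le\frac{n^{4/3}}{\lambda_*}.\tag{4.6}$$

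Let $\omega_1,\dots,\omega_{n-1}$ be independent and uniform, and set $\phi_j=\phi_{\omega_j}$. A deterministic control $\phi_0$ is chosen in Lemma 4.3.2; its solution of (4.1) from $0$ returns to $0$. Let $\tau_j$ be the duration of $\phi_j$. Put $u_0=0$ and $u_{j+1}=u_j+B\lambda_j\tau_j$.

On $[u_j,u_{j+1}]$, define
$$c(u)=\lambda_j^2\,\phi_j\Big(\frac{u-u_j}{B\lambda_j}\Big).$$
Let $-V'=B\lambda_j^2$ on $[u_j,u_{j+1}-\lambda_j/B]$, and interpolate affinely to $B\lambda_{j+1}^2$ on the remaining piece. Outside $[0,u_n]$, let $c=0$ and bring $V'$ affinely to zero over intervals of length one.

The functions $c,c',c'',V'$ and the Lipschitz constant of $V'$ are bounded independently of $L$ and of the $\omega_j$. So is the oscillation of $V$, because stage $j$ contributes at most $4B^2\tau_j\lambda_j^3$. All hidden states have norm at most $1+\sqrt2$. After adding a constant to $V$, conditions (i)–(iii) of Assumption 3.1.1 hold with $\mathcal W$ the unit ball, $\mathcal U=\mathbb R$, and $M,r$ independent of $L$ and $\eta$.

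## 4.3 Training dynamics

Let $t_j$ be the first step at which $u(t)\ge u_j$, and put $\delta=B^{-2}+\lambda_*$. During stage $j$, that is for $t_j\le t\le t_{j+1}$, write $\lambda=\lambda_j$ and $Z_k=W_k/\lambda$.

**Lemma 4.3.1.** *If $\delta$ is small enough, the following holds for every $j<n$.*

1. *$|Z_k(t_j)|\le1$ and $\eta\lambda(t_{j+1}-t_j)=\tau_j+O(\delta)$.*
2. *Each row of $Z_k(t)$ is within $O(\delta)$ of the solution of (4.1), with control $\phi_j$ and the same starting point, at time $\eta\lambda(t-t_j)$.*
3. *For $j\ge1$, $Z_k(t_{j+1})=\Psi_{\omega_j}(Z_k(t_j))+e_k$, where*
$$|e_k|\le2\epsilon,\qquad|\Delta e_k|\le2\epsilon|\Delta Z_k(t_j)|+C_1\lambda/L.\tag{4.7}$$

*The implied constants depend only on the data and on $\phi_j$. The constant $C_1$ depends only on the data and on the finite family in (4.3).*

*Proof.* We argue by induction on $j$. The relevant solutions of (4.1) stay in a fixed ball, even slightly beyond time $\tau_j$. We work up to the first step at which some row leaves a ball whose radius is larger by one. The estimates below show that this does not happen.

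**The clock.** Put $s(t)=(u(t)-u_j)/(B\lambda)$. Since $|c'|=O(\lambda/B)$ and $|h_L^i-x_i|=O(\lambda)$,
$$s(t+1)-s(t)=\eta\lambda\big(v(s(t))+O(B^{-2})\big).$$
Here $v=-V'/(B\lambda^2)$ lies in $[1,4]$ and equals $1$ for $s\le\tau_j-B^{-2}$. The same formula for the previous stage gives $0\le s(t_j)\le5\lambda$. Hence $s(t)=\eta\lambda(t-t_j)+O(\delta)$ throughout the stage, which also gives its duration.

**The weights.** Lemma 4.2.1 gives
$$Z_k(t+1)=Z_k+\eta\lambda\big(\nabla Q(Z_k)+\mathbf 1\phi_j(s(t))^\top+\tilde R_k\big),$$
with
$$|\tilde R_k|=O(\lambda),\qquad|\Delta\tilde R_k|=O(\lambda)\big(|\Delta Z_k|+1/L\big).$$
This is an Euler scheme for (4.1), with step at most $\delta$ and an $O(\delta)$ perturbation of the field. Grönwall's inequality gives the second claim.

**The increments.** The control cancels in $\Delta Z_k$, and
$$\nabla Q(z')-\nabla Q(z)=\nabla^2Q\big(\tfrac{z+z'}2\big)(z'-z).$$
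So $\Delta Z_k$ follows an Euler scheme for the linear equation satisfied by the difference of the two exact solutions. The perturbation of this linear field is $O(\delta)|\Delta Z_k|+O(\lambda/L)$. By Grönwall's inequality, the error at the end of the stage is $O(\delta)|\Delta Z_k(t_j)|+O(\lambda/L)$. Together with (4.3), this gives (4.7).

Finally, $|Z_k(t_{j+1})|\le\frac12+2\epsilon\le1$ for $j\ge1$, and $|Z_k(t_1)|=O(\delta)$. Since $\lambda_{j+1}\ge\lambda_j$, the induction continues. □

The layers start out identical. Stage $0$ separates them, using the fact that matrices do not commute.

**Lemma 4.3.2.** *For every $\mathcal A>0$, one can choose $\phi_0$ so that, for all small enough $\delta$ and all $k$,*
$$|\Delta W_k(t_1)|/\lambda_1\ge\mathcal A\lambda_1/L .$$

*Proof.* Take a smooth loop $z^*:[0,1]\to\mathbb R^2$ that vanishes near its endpoints and has signed area $\mathcal A$. For $\tau_0\le1$, put $z(s)=z^*(s/\tau_0)$ and $\phi_0=\dot z-\nabla Q(z)$. Then $z$ solves (4.1), and $Z_k(t)=\mathbf 1z(\eta\lambda t)^\top+O(\delta)$.

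Let $Y_k=L\,\Delta Z_k/\lambda$, so that $Y_k(0)=0$. Write $O_*$ for bounds that depend on $z^*$ but not on $\tau_0$. Once $\delta$ is small in terms of $\phi_0$, (4.5) gives
$$Y_k(t+1)=Y_k(t)+\eta\lambda\Big((z\cdot\dot z)\mathbf 1\mathbf 1^\top-2z\dot z^\top+O_*(1+|Y_k(t)|)\Big),$$
where $z$ and $\dot z$ are evaluated at $\eta\lambda t$.

The partial sums of the explicit terms are Riemann sums of line integrals along $z^*$, so they are $O_*(1)$. Grönwall's inequality gives $Y_k=O_*(1)$. Since $\oint z\cdot dz=0$,
$$Y_k(t_1)=-2\begin{pmatrix}0&\mathcal A\\-\mathcal A&0\end{pmatrix}+O_*(\tau_0)+o(1)\qquad(\delta\to0),$$
uniformly in $k,L,\eta$. Choose $\tau_0$ small and then $\delta$ small. Then $|Y_k(t_1)|\ge\mathcal A$. □

*Proof of Theorem 4.0.1.* Choose $\mathcal A$ with $3(C_1/(\epsilon\mathcal A))^{1/3}\le1/8$. Then choose $\phi_0$, and then $B$ and $\lambda_*$. Put $T=t_n$. By Lemma 4.3.1 the weights stay $O(\lambda_*)$, so Assumption 3.1.1 (iv) holds. By (4.6), $\eta T\le C(\log L)^{4/3}$.

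Fix $k$, and set
$$D_j=\frac{|\Delta W_k(t_j)|}{\lambda_j},\qquad F_j=\frac{C_1\lambda_j}{\epsilon L}.$$
The weights $W(t_j)$ depend only on $\omega_1,\dots,\omega_{j-1}$, since all earlier steps have $u<u_j$.

Let $z,z'$ be corresponding rows of $Z_k(t_j)$ and $Z_{k+1}(t_j)$ with $|z-z'|=D_j$. If $D_j\ge F_j$, then (4.2), (4.6) and (4.7) give
$$D_{j+1}\ge\tfrac12\big(|\Psi_{\omega_j}z-\Psi_{\omega_j}z'|-3\epsilon D_j\big)\ge\tfrac14|\Psi_{\omega_j}z-\Psi_{\omega_j}z'| .$$

Let $\mathcal G_j$ be the event that $D_l\ge F_l$ for all $1\le l<j$, and put $\mu_j=\mathbb E[D_j^{-1/3};\mathcal G_j]$. Lemma 4.1.2 gives $\mu_{j+1}\le\frac12\mu_j+C_2$. With Lemma 4.3.2, this yields
$$\mu_j\le2^{1-j}\Big(\frac L{\mathcal A\lambda_1}\Big)^{1/3}+2C_2 .$$
By Markov's inequality and $\lambda_j\le2^{j-1}\lambda_1$,
$$\mathbb P(\mathcal G_n^c)\le\sum_{j=1}^{n-1}\mu_jF_j^{1/3}\le3\Big(\frac{C_1}{\epsilon\mathcal A}\Big)^{1/3}+CnL^{-1/3}\le\frac14$$
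for large $L$.

Since $2^n\ge L$, we also have $\mu_n\le3C_2$ for large $L$. A second use of Markov's inequality gives
$$\mathbb P\big(D_n\ge(12C_2)^{-3}\big)\ge\tfrac12 .$$
This holds for every $k$. As $\lambda_n=\lambda_*$,
$$\mathbb E\|W(T)\|_{1\text{-var}}\ge\tfrac12\lambda_*(12C_2)^{-3}(L-1).$$
Some realization of $(\omega_j)$ attains this bound, and it defines the required deterministic losses. □

**Remark 4.3.3.** By (3.7) and Theorem 4.0.1, the exponent $3/4$ in Theorem 3.3.2 (a) cannot be lowered, and the exponent $4/3$ in Corollary 3.3.3 cannot be raised. In particular, no bound on the variation that is polynomial in $S$ and uniform in $L$ holds under Assumption 3.1.1.

This optimality is in the worst-case sense. The losses above depend on $L$, with uniform $C^{1,1}$ bounds, and use one trainable read-out parameter. We do not claim that the squared loss with a fixed read-out attains the horizon. We also leave open whether the factor $\log\log L$ is needed, and where in $[3/4,7/8]$ the best exponent for Theorem 3.3.2 (b) lies.

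# Appendix A. Miscellanea of analytic results

## I Norm

**Lemma I.1.** *Let $a,b$ be sequences on an interval $I$.*

*(i) The variation of $a$ on $I$ is at most $[a]_I/5$. For $I'\subset I$, we have $[a]_{I'}\le\frac{|I'|}{|I|}[a]_I$. For $K\ge1$, the interval $I$ splits into at most $3K$ intervals, each a singleton or of size at most $|I|/K$.*

*(ii) For scalar sequences, $\|ab\|_I\le\|a\|_I\|b\|_I$. If $\psi$ is holomorphic and bounded on a ball centred at $z_0$, there are $c_0,C>0$ such that*
$$\|\psi(a)\|_I\le C,\qquad\|\psi(a)-\psi(b)\|_I\le C\|a-b\|_I$$
*whenever $\|a-z_0\|_I,\|b-z_0\|_I\le c_0$. These constants depend only on the radius, the bound and the dimensions.*

*(iii) If $\Delta a_k=b_k$ throughout $I$, or $\Delta a_k=b_{k+1}$ throughout $I$, then $[a]_I\le5|I|\,\|b\|_I$.*

*(iv) Suppose $a_k=\psi(k)$, where $\psi$ is holomorphic and within $B$ of a constant on the complex $10|I|$-neighbourhood of $[\min I,\max I]$. Then $[a]_I\le B$.*

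*(v) Let $k_0=\min I$. There is a polynomial $P$ with $P(k)=a_k$ on $I$ and $|P-a_{k_0}|\le[a]_I$ on $D(k_0,4|I|)$.*

*Proof.* (i) The two inequalities follow from the definition. For the splitting, use singletons if $|I|<K$, and pieces of size $\lfloor|I|/K\rfloor$ (the last possibly shorter) otherwise.

(ii) Submultiplicativity follows from the Leibniz rule
$$\Delta^j(ab)_k=\sum_{l=0}^j\binom jl\,\Delta^la_k\,\Delta^{j-l}b_{k+l}.$$
For the other claims, insert the components of $a-z_0$ and $b-z_0$ in the Taylor series of $\psi$, and use Cauchy's bounds on its coefficients.

(iii) Compare the defining sums term by term.

(iv) The difference $\Delta^j\psi(k)$ is an average of $\psi^{(j)}$ over $[k,k+j]$. It is therefore bounded by $Bj!(10|I|)^{-j}$, and $[a]_I\le B\sum_{j\ge1}2^{-j}$.

(v) Take Newton's polynomial $P(\zeta)=\sum_{j<|I|}\binom{\zeta-k_0}j\Delta^ja_{k_0}$. On the stated disc, $|\binom{\zeta-k_0}j|\le(5|I|)^j/j!$. □

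## II Zeros

**Lemma II.1.** *Let $q\le m$ and $U=\{(x,b)\in\mathbb C\times\mathbb C^q:|x|<4,\ |b|<10\}$. Let $\mathcal F:U\to\mathbb C^{q+1}$ be holomorphic with $|\mathcal F|\le50$, and let $\Theta\ge3$. Then $\mathcal F$ has at most $C(\log\Theta)^{m+1}$ zeros in $\frac12U$ at which $\|D\mathcal F^{-1}\|\le\Theta$. The constant depends only on $m$.*

*Proof.* The second derivatives of $\mathcal F$ are bounded on $\frac34U$. Put $\varrho=c/\Theta$, with $c$ small. On the ball of radius $\varrho$ around any such zero $z$,
$$\|\mathrm{Id}-D\mathcal F(z)^{-1}D\mathcal F\|\le\tfrac14 .$$
Thus $\mathcal F$ is injective on that ball, and these zeros are $\varrho$-separated.

Since $U$ is balanced, each homogeneous term in the Taylor series of $\mathcal F$ is bounded by $50$ on $U$. Hence a Taylor polynomial $P$ of degree at most $C\log\Theta$ is within $\varrho/(10\Theta)$ of $\mathcal F$ in $C^1(\frac34U)$.

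On the closed ball of radius $\varrho/3$ around $z$, the map $y\mapsto y-D\mathcal F(z)^{-1}P(y)$ has derivative of norm at most $1/2$, and it moves $z$ by at most $\varrho/10$. It therefore has a fixed point in that ball, which is a nondegenerate zero of $P$. These balls are disjoint. By Bézout's theorem, $P$ has at most $(C\log\Theta)^{q+1}$ isolated zeros. □
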